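# IDENTIFIABILITY OF LATENT STATE DYNAMICS FROM PROPENSITY HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive policy changes the population it acts on, so the distribution of its own action probabilities depends on the dynamics of that population. We ask whether this distribution determines the dynamics. We work in the Latent Adaptive Selection Model (LASM), with a $d$-dimensional latent state and $k$ actions, and keep only the steady-state histogram of logged propensities. Emissions and time order are discarded. For $3\le k\le d+1$, our results are: (i) a formula for the tails of the histogram as an infinite signed sum of support functions of simplices; (ii) a proof that, for almost every system, histograms identify the transition matrix up to the policy symmetry group, an ambiguity that full trajectories also leave; (iii) exact recovery of all dynamical parameters from $\lceil d/(k-1)\rceil$ environments, which is optimal; and (iv) a root-$n$ consistent estimator. With three actions, one two-dimensional histogram thus determines all $d$ eigenvalues of the transition matrix, however large $d$ is. Binary policies are covered when one additional linear score is logged.

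## 1 INTRODUCTION

Recommender, clinical and tutoring systems often record the probabilities with which they choose their actions. These propensities are normally used to correct for selection. They are also measurements of a population whose state has been shaped by earlier decisions of the same policy.

The LASM of Anonymous (2027) describes this feedback. A hidden linear-Gaussian state drives a known softmax policy, and the chosen action moves the state. That paper recovers the dynamics from trajectories of injective emissions and uses the policies to fix the latent coordinates, which takes $E^\star=\lceil d/(k-1)\rceil$ environments.

Suppose that each environment releases only a histogram of its propensity vectors. Two obstacles arise. No individual is seen twice, so no transition is observed. Moreover, the histogram shows only a $(k-1)$-dimensional projection of the state. Without action effects, even the full stationary law would be a Gaussian compatible with an open set of transition matrices.

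Our key observation is that feedback records the dynamics in the tails. The log moment generating function of the policy's scores is a quadratic plus a term of linear growth. Every past time step adds kinks to that term, and the kinks encode impulse responses and autocovariances. They carry no time labels, and the main work is to show that only one labelling is possible. Our contributions:

- **Tail geometry of adaptive selection.** We compute the term of linear growth for every stable linear-Gaussian LASM.
- **Identifiability without emissions or time.** For almost every system, we describe all systems with the same histograms. The competing system need not be generic.
- **No additional environments.** The threshold $E^\star$ is unchanged, and the action effects and noise covariance are recovered too.
- **Estimation.** A minimum-distance estimator converges at the parametric rate.

## 2 RELATED WORK

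**Causal representation learning.** Auxiliary variables and multiple environments can identify latent variables from an injective mixture of them (Khemakhem et al., 2020). In linear models, logarithmically many environments can suffice (Lee et al., 2026). Our model, the policy symmetry group, the diversity condition and the lower bound $E^\star$ come from Anonymous (2027). In contrast to these works, our observations may have far smaller dimension than the state.

**Dynamics from cross-sections.** Stationary laws identify linear dynamics for suitable known graphs, with Gaussian noise in continuous time (Dettling et al., 2023) or independent non-Gaussian noise in discrete time (Recke et al., 2026). Schwank & Drton (2026) treat nonlinear diffusions under graph restrictions. Other results use interventions (Zweig et al., 2026; Salehkaleybar, 2026) or marginals that change over time (Guan et al., 2026). These results observe the whole state. We recover a dense transition matrix, under unknown correlated noise, from projections of dimension as low as two.

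**Mixture autoregressions and unlabelled data.** The closed-loop process is an autoregression with state-dependent switching (cf. Bec et al., 2008). Glasbey (2001) and Kalliovirta et al. (2016) construct such processes with Gaussian mixture marginals, and we use their construction as a counterexample. Our use of algebraic independence to label unlabelled measurements follows an idea from rigidity theory (Gortler et al., 2019). Once the labels are known, we apply classical realization theory (Kalman, 1963).

## 3 PROBLEM FORMULATION

### 3.1 THE MODEL

**Assumption 1 (Shared Stable Dynamics).** In each environment $e=1,\dots,E$,
$$A_t\sim\tau^e(\cdot\mid Z_t),\qquad Z_{t+1}=BZ_t+c_{A_t}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\Sigma),\tag{1}$$
with $\epsilon_t$ independent of the past and of $A_t$. The parameter $\theta=(B,c_1,\dots,c_k,\Sigma)$ lies in the set $\Theta$ where $B\in\mathbb R^{d\times d}$ has spectral radius below one and $\Sigma\succ0$.

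**Assumption 2 (Known Log-Linear Policies).** The policies $\tau^e(a\mid z)\propto\exp(w_a^{e\top}z+\beta_a^e)$ are known, and normalized by $w_k^e=0$, $\beta_k^e=0$. The matrix $W^e$ with rows $w_1^{e\top},\dots,w_{k-1}^{e\top}$ has rank $k-1\ge1$.

The set $\Theta$ is open and connected. The rank condition requires $k\le d+1$, which includes every case with $E^\star>1$. We write
$$P=\sum_{t\ge0}B^t\Sigma(B^t)^\top,\qquad\gamma=(I-B)^{-1}c_k.$$

**Lemma 1.** *In each environment, the law of $Z_t$ converges to a unique stationary law $\mu_\theta^e$. For bounded measurable $f$, the map $\theta\mapsto\int f\,d\mu^e_\theta$ is real analytic.*

*Proof.* See Appendix A.1. □

### 3.2 PROPENSITY HISTOGRAMS

**Definition 1.** The *propensity histogram* of environment $e$ is the law of the vector $\tau^e(\cdot\mid Z)$ for $Z\sim\mu_\theta^e$.

Taking log-odds shows that this is equivalent to the law of $W^eZ$. To include binary policies, we allow additional scores.

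**Assumption 3 (Readout).** We observe the stationary law of $Y^e=H^eZ$. The known matrix $H^e$ has full row rank $m\ge2$, and its first $k-1$ rows form $W^e$.

**Remark 1.** Our main interest is the *propensity-only case*, where $k\ge3$ and $H^e=W^e$. For $k=2$, the second row could be the score of a policy that is evaluated but not deployed.

### 3.3 IDENTIFIABILITY TARGET

**Definition 2.** Parameters $\theta,\tilde\theta\in\Theta$ are *histogram equivalent* if they give the same law of $Y^e$ for every $e$.

The policy symmetry group is $\mathcal G=\{M\in GL(d):W^eM=W^e\ \forall e\}$. *Policy diversity* means $\bigcap_e\ker W^e=\{0\}$, and it implies $\mathcal G=\{I\}$. With an unknown emission, even full trajectories cannot distinguish $B$ from $MBM^{-1}$ for $M\in\mathcal G$ (Anonymous, 2027). Identification up to $\mathcal G$ is therefore the best possible outcome.

## 4 NON-IDENTIFIABILITY UNDER A SINGLE ENVIRONMENT

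### 4.1 THE TAIL PROFILE

Fix an environment and drop its index. Define $d\times(k-1)$ matrices $U,V$ and their projected orbits by
$$U=PW^\top,\qquad V=[c_1-c_k,\dots,c_{k-1}-c_k]+BU,$$
$$R_t=HB^tU,\qquad S_t=HB^tV\qquad(t\ge0).$$
The $R_t$ are autocovariances of the system without action effects, and $S_t-R_{t+1}$ is the impulse response to a change of action.

Let $\mathbf e_1,\dots,\mathbf e_{k-1}$ be the standard basis of $\mathbb R^{k-1}$, let $\mathbf e_k=0$, and let $D$ be the simplex with these $k$ vertices. The support function of a polytope $Q$ is $h_Q(\eta)=\max_{y\in Q}\eta^\top y$.

**Lemma 2 (Tail Profile).** *For every $\theta\in\Theta$ and $\eta\in\mathbb R^m$, as $s\to\infty$,*
$$\log\mathbb E\,e^{s\eta^\top Y}=\tfrac12s^2\,\eta^\top HPH^\top\eta+s\,h(\eta)+O(\sqrt s),$$
*where*
$$h(\eta)=\eta^\top H\gamma+\sum_{t\ge0}h_{S_tD}(\eta)-\sum_{t\ge1}h_{R_tD}(\eta).\tag{2}$$

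*Proof.* See Appendix A.2. □

The histogram therefore determines $HPH^\top$ and $h$. Each edge of a simplex creates a kink in its support function, with size equal to the edge's length. Two dimensions leave room for infinitely many distinct kinks.

### 4.2 WHAT A HISTOGRAM CANNOT DISTINGUISH

**Proposition 1 (Frame Changes).** *The parameters $\theta,\tilde\theta$ give the same law of $Y$ if some invertible $M$ satisfies*
$$\begin{gathered}HM=H,\qquad\tilde B=MBM^{-1},\qquad\tilde c_a-\tilde c_k=M(c_a-c_k)\ \ \forall a,\\ \tilde PW^\top=MPW^\top,\qquad H\tilde PH^\top=HPH^\top,\qquad H\tilde\gamma=H\gamma.\end{gathered}\tag{3}$$

*Proof.* Start from $Z_0\sim\mathcal N(\gamma,P)$. Then
$$Z_t=\gamma+G_t+\sum_{j<t}B^{t-1-j}(c_{A_j}-c_k),$$
where $G$ is a centered stationary Gaussian process. Generate each $A_j$ from $WZ_j$ and an independent uniform variable. The law of $HZ_t$ then depends only on $H\gamma$, the vectors $HB^j(c_a-c_k)$, and the covariance of $(WG_0,\dots,WG_{t-1},HG_t)$. That covariance is determined by $HPH^\top$ and the $R_j$. Conditions (3) preserve all these quantities. Let $t\to\infty$. □

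For special systems the sum (2) collapses, and much more is lost.

**Proposition 2 (Exceptional Systems).** *Fix $P\succ0$ and $\gamma$. Take any $B$ with $BPB^\top\prec P$, and put $\Sigma=P-BPB^\top$. The stationary law does not depend on $B$ in either of these cases:*

*(a) $c_a=(I-B)\gamma$ for all $a$;*

*(b) $c_a=(I-B)(\gamma+Pw_a)$ for all $a$.*

*Proof.* In (a), the law is $\mathcal N(\gamma,P)$. In (b), let $\mu=\sum_a\pi_a\mathcal N(\gamma+Pw_a,P)$ with $\pi_a\propto\exp(\beta_a+w_a^\top\gamma+w_a^\top Pw_a/2)$. Then $\tau(a\mid\cdot)\mu=\pi_a\mathcal N(\gamma+Pw_a,P)$, and the update for action $a$ preserves this component. □

Case (b) is the construction of Glasbey (2001) and Kalliovirta et al. (2016). Both cases can occur under policy diversity, case (b) with one environment and $k=d+1$. A positive result must therefore exclude some systems.

## 5 IDENTIFIABILITY FROM MULTIPLE ENVIRONMENTS

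### 5.1 IDENTIFIABILITY UP TO POLICY SYMMETRY

Outside a null set, frame changes are the only ambiguity.

**Theorem 1 (Histogram Identifiability).** *Fix any $E\ge1$ policies and readouts satisfying Assumptions 2–3. For Lebesgue-almost every $\theta\in\Theta$:*

1. *A parameter $\tilde\theta\in\Theta$ is histogram equivalent to $\theta$ if and only if a single invertible $M$ satisfies (3) in every environment.*
2. *In the propensity-only case, the compatible transition matrices are exactly $\{MBM^{-1}:M\in\mathcal G\}$.*
3. *Under policy diversity, histogram equivalence implies $\tilde\theta=\theta$.*

*Proof sketch.* For a generic system, no two edges in (2) are parallel, so $h$ reveals them all. A competitor could try to hide further edges by cancellation. This would impose an algebraic relation on its edge directions, leaving too few degrees of freedom to reproduce the true ones. A Hankel rank argument then excludes any reordering in time, and the mean of the histogram fixes the action labels. Appendix A.3 gives the full proof. □

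In particular, a single environment identifies the spectrum of $B$.

**Remark 2.** Some bound on the competitor's dimension is necessary. In dimension $2d$, take
$$Z_{t+1}=Z'_t+\epsilon'_t,\qquad Z'_{t+1}=BZ_t+c_{A_t}+\epsilon''_t,$$
with independent noises of covariance $\Sigma/2$ and policies that read $Z_t$. The subsequence $Z_{2t}$ follows (1), so the histograms are unchanged. The eigenvalues are now the square roots of those of $B$.

### 5.2 MINIMUM NUMBER OF ENVIRONMENTS

**Theorem 2 (Minimum Number of Environments).** *Consider the propensity-only case with $3\le k\le d+1$, and let $E^\star=\lceil d/(k-1)\rceil$. If $E<E^\star$, no non-scalar $B$ is identifiable. If $E\ge E^\star$, then for almost all policy weights and all intercepts, the histograms identify almost every $\theta$ exactly.*

*Proof.* See Appendix A.4. □

## 6 THE ESTIMATOR

Identification through tails might suggest slow estimation, but the parametric rate is attainable. Let $F^e_\theta$ be the distribution function of $Y^e$, and let $\Theta_0\subset\Theta$ be compact. We use the minimum-distance method of Wolfowitz (1957).

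**Algorithm 1** Histogram matching

**Require:** $n$ independent stationary readouts per environment; the policies and readout matrices.

1. Form the empirical distribution functions $\hat F^e$.
2. **return** $\hat\theta\in\arg\min_{\tilde\theta\in\Theta_0}\max_e\|\hat F^e-F^e_{\tilde\theta}\|_\infty$.

**Theorem 3 (Parametric Rate).** *Under Assumptions 1–3 and policy diversity, for almost every $\theta\in\Theta_0$ there is $L<\infty$ such that*
$$\|\tilde\theta-\theta\|\le L\max_e\|F^e_{\tilde\theta}-F^e_\theta\|_\infty\qquad\forall\tilde\theta\in\Theta_0.\tag{4}$$
*Consequently $\|\hat\theta-\theta\|=O_p(n^{-1/2})$.*

*Proof.* See Appendix A.5. □

The constant $L$ depends on the system and may be very large. We do not claim that the minimization is computationally efficient, and we report no experiments.

## 7 CONCLUSION

For almost every stable linear-Gaussian LASM with $3\le k\le d+1$ actions, propensity histograms identify the transition matrix to the same extent as full trajectories. The information comes from the feedback between state and action. Open problems include binary policies without a second score, where (2) contains only two numbers, and the dependence of $L$ on $d$.

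## A APPENDIX

### A.1 PROOF FOR LEMMA 1

Fix $\theta_0\in\Theta$ and choose coordinates with $\|B_0\|^2<r<1$. The transition density
$$p_\theta(z,y)=\sum_a\tau(a\mid z)\,\mathcal N(y;Bz+c_a,\Sigma)$$
extends holomorphically in $\theta$. There is $b>0$ with the following property: for each $\varepsilon>0$, on a small enough complex neighbourhood of $\theta_0$,
$$|p_\theta(z,y)|\le C\exp\big(-b|y-B_0z|^2+\varepsilon|z|^2\big).$$
Also $|y|^2\le r|z|^2+C'|y-B_0z|^2$ for some $C'$. Choose $0<\delta<b/C'$, then $\varepsilon<\delta(1-r)$, and put $v(z)=e^{\delta|z|^2}$. Uniformly on the neighbourhood,
$$\int|p_\theta(z,y)|\,v(y)\,dy\le C''e^{(\delta r+\varepsilon)|z|^2}\le\tfrac12v(z)+C'''.$$
By Cauchy's estimates, the transition operators form a holomorphic family on the space with norm $\sup|f|/v$.

For real $\theta$, the last display is a drift condition, and $p_\theta$ has a positive lower bound on compact sets. Harris' theorem (Hairer & Mattingly, 2011) gives a unique stationary law $\mu_\theta$. It also gives geometric convergence, in operator norm, of the powers of the transition operator to $f\mapsto\int f\,d\mu_\theta$. Thus $1$ is a simple isolated eigenvalue, and this map is its spectral projection. Such a projection is holomorphic in $\theta$ (Kato, 1966, VII §1.3). □

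### A.2 PROOF FOR LEMMA 2

After an affine change of coordinates, $P=I$ and $\gamma=0$. Then $c_k=0$, $U=W^\top$, $BB^\top+\Sigma=I$ and $\|B\|<1$. Write
$$\mathsf M(\xi)=\mathbb E\,e^{\xi^\top Z},\qquad\Lambda(\xi)=\log\mathsf M(\xi)-\tfrac12|\xi|^2,\qquad r(\xi)=\sqrt{1+|\xi|}.$$
Unrolling the stationary recursion writes $Z$ as a standard Gaussian vector plus a bounded vector. Hence $|\Lambda(\xi)|\le C|\xi|$.

Let $N(z)=\sum_ae^{w_a^\top z+\beta_a}\ge1$ and $Q(\xi)=\mathbb E[e^{\xi^\top Z}/N(Z)]$. Then $Q\le\mathsf M$, and Cauchy–Schwarz gives
$$\mathsf M(\xi)^2\le Q(\xi)\sum_ae^{\beta_a}\mathsf M(\xi+w_a).$$
So $q(\xi)=\log Q(\xi)-\frac12|\xi|^2$ is $O(1+|\xi|)$. Convexity of $\log Q$ gives
$$q(\xi+y)\ge q(\xi)+\nabla q(\xi)^\top y-\tfrac12|y|^2.$$
Taking $y$ of length $r(\xi)$ in the direction of the gradient shows that $|\nabla q(\xi)|=O(r(\xi))$. In particular, $q(\xi+w_a)=q(\xi)+O(r(\xi))$.

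The definition of $Q$ and stationarity give, respectively,
$$\mathsf M(\xi)=\sum_ae^{\beta_a}Q(\xi+w_a),\qquad\mathsf M(\xi)=e^{\xi^\top\Sigma\xi/2}\sum_ae^{\beta_a+\xi^\top c_a}Q(B^\top\xi+w_a).$$
Each sum is within a factor $k$ of its largest term. Therefore
$$\Lambda(\xi)=q(\xi)+h_{UD}(\xi)+O(r(\xi)),\qquad\Lambda(\xi)=q(B^\top\xi)+h_{VD}(\xi)+O(r(\xi)).$$
Evaluate the first identity at $B^\top\xi$ and subtract it from the second:
$$\Lambda(\xi)-\Lambda(B^\top\xi)=h_{VD}(\xi)-h_{BUD}(\xi)+O(r(\xi)).$$
Iterate $n=O(\log(2+|\xi|))$ times, until $\|B\|^n|\xi|\le1$. The errors sum to $O(n+\sqrt{|\xi|})$. The remaining value of $\Lambda$ and the tails of the series are $O(1)$. Thus
$$\Lambda(\xi)=\sum_{t\ge0}\big(h_{B^tVD}(\xi)-h_{B^{t+1}UD}(\xi)\big)+O(r(\xi)).$$
Set $\xi=sH^\top\eta$. □

### A.3 PROOF FOR THEOREM 1

The following lemma will recover the time order. Write $\mathbb N=\{0,1,\dots\}$. The *Hankel rank* of a sequence $(a_t)$ is the rank of the matrix $(a_{i+j})_{i,j\in\mathbb N}$.

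**Lemma 3.** *Let $(\omega_t)$ be a real sequence with support $T$, and let $\sigma:T\to\mathbb N$ be a bijection. Suppose that for all $\alpha_j>0$ and $\lambda_j\in\mathbb R$, the sequence $\omega_t\sum_{j=1}^d\alpha_j\lambda_j^{\sigma(t)}$, extended by zero off $T$, has Hankel rank at most $d$. Then $T=\mathbb N$, $\sigma$ is the identity, and $\omega$ is geometric.*

*Proof.* Minors are polynomials, so the hypothesis extends to all real $\alpha_j$. Let $K(\lambda)$ be the Hankel matrix of $\omega_t\lambda^{\sigma(t)}$. Let $\rho_n$ be the largest rank of a linear combination of $n$ such matrices.

Let $n<d$, and let $K_0$ attain $\rho_n$. There is a nonzero finitely supported $x$ with $K_0x=0$. Every right shift $x'$ of $x$ is also in the kernel. As $T$ is infinite, we can choose the shift so that the convolution $x*x'$ is nonzero somewhere on $T$. Since $\sigma$ is injective,
$$x'^\top K(\lambda)x=\sum_{t\in T}(x*x')_t\,\omega_t\lambda^{\sigma(t)}$$
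is nonzero for some $\lambda$.

Take a $\rho_n\times\rho_n$ minor of $K_0$ with value $\chi\ne0$. Border the same submatrix of $K_0+\alpha K(\lambda)$ with the row combination $x'$ and the column combination $x$. The determinant is $\alpha\chi\,x'^\top K(\lambda)x+O(\alpha^2)$. Hence $\rho_{n+1}>\rho_n$.

Since $\rho_d\le d$, we get $\rho_1\le1$. For $\lambda\ne0$, the sequence $a_t=\omega_t\lambda^{\sigma(t)}$ thus satisfies $a_ta_{t+2}=a_{t+1}^2$. One zero would force all later terms to vanish, so $T=\mathbb N$. Varying $\lambda$ shows that $\sigma$ is affine and $\omega$ is geometric. The only affine bijection of $\mathbb N$ is the identity. □

**Step 0: The generic set.** Use the coordinates $\vartheta=(B,c_1,\dots,c_k,P)$, with $P$ symmetric. Let $\mathbb F$ be the countable field generated by the entries of all $H^e$. We require that:

- the coordinates of $\vartheta$ are algebraically independent over $\mathbb F$;
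- in each environment, the action frequencies $p_a=\mathbb E\,\tau(a\mid Z)$ are pairwise distinct.

The first condition holds for almost every $\theta$, since $\Sigma\mapsto P$ is linear and invertible for fixed $B$. For the second, $p_a-p_b$ is analytic by Lemma 1. It is nonzero when $B=0$, $\Sigma$ is small, and all effects equal a point $z$ with $\tau(a\mid z)\ne\tau(b\mid z)$. So it is nonzero almost everywhere.

We use the first condition as follows. *A polynomial over $\mathbb F$ that vanishes at the true $\vartheta$ vanishes identically*, including at unstable $B$ and singular $P$. Note that $V$ is an arbitrary matrix as the $c_a$ vary.

Fix one environment until Step 6, and put $\Delta=\{\mathbf e_a-\mathbf e_b:a\ne b\}$. The *edge vectors* are $R_t\delta$ (type $R$) and $S_t\delta$ (type $S$), indexed by their type, by $t\in\mathbb N$, and by $\delta\in\Delta$ up to sign. The true system has four properties. For each, it suffices to exhibit a parameter at which the relevant polynomial is nonzero.

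**(G1)** *The matrices $R_t$, $S_t$ and $H(I-B)^{-1}V$ are injective.* Take $B=I/2$, $P=I$ and $V=W^\top$.

**(G2)** *Edge vectors with different indices are not parallel.* The same choice separates vectors of one type with $\delta'\ne\pm\delta$. Varying $V$ separates the two types, since $m\ge2$. For equal types and equal $\delta$, keep $U=V=W^\top$ and put $z=W^\top\delta$. Pick $z'$ with $Hz,Hz'$ independent, and $B$ with $Bz=z+z'$ and $Bz'=z'$. The vectors $HB^tz=Hz+tHz'$ are pairwise non-parallel.

**(G3)** *If three edge vectors of one type have a vanishing signed sum, they have the same $t$.* With $B=\lambda I$ and $U=V=W^\top$, the relation becomes $\sum_{i=1}^3\lambda^{t_i}\delta_i=0$ for all $\lambda$. No exponent can occur exactly once.

**(G4)** *The pair $(H,B)$ is observable, the pairs $(B,U)$, $(B,V)$, $(B,V-BU)$ are controllable, and $\operatorname{tr}B\ne0$.* The rank conditions hold because every nonzero vector is cyclic for some matrix.

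Now let $\tilde\theta$ be any histogram-equivalent parameter. The action frequencies agree. By Lemma 2, $\tilde h=h$ and $H\tilde PH^\top=HPH^\top$. The latter gives $\tilde R_0=R_0$.

**Step 1: Every true direction occurs in the competitor.** Let $\ell\subset\mathbb R^m$ be a line with unit vector $u$. Call $\eta\in\ell^\perp$ *regular* if it is orthogonal to no edge vector outside $\ell$, in either model. Almost every $\eta\in\ell^\perp$ is regular. Define
$$\partial_\ell f(\eta)=\lim_{s\downarrow0}\frac{f(\eta+su)+f(\eta-su)-2f(\eta)}{s}.$$
For a polytope $Q$ appearing in either tail profile, the face on which a regular $\eta$ is maximal is a point or a segment parallel to $\ell$. Its length is $\partial_\ell h_Q(\eta)$. The Lipschitz constants in (2) are summable, so $\partial_\ell$ can be applied term by term.

Let $\ell$ be spanned by a true edge vector from $S_t$, or from $R_t$ with $t\ge1$. By (G1), it is an edge of a simplex, so some regular $\eta$ exposes it. By (G2), $\partial_\ell h(\eta)$ equals its length, with sign $+$ for type $S$ and $-$ for type $R$. The competitor must then have a nonzero edge vector of the same type on $\ell$. This also holds for the edge vectors of $R_0=\tilde R_0$.

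**Step 2: The competitor has no cancellations.** Denote the two families of edge vectors by $x_i$ and $\tilde x_i$. They are values of the same polynomial maps at $\vartheta$ and $\tilde\vartheta$. Let $J=\{i:\tilde x_i\ne0\}$.

For $i\in J$, choose a nonzero coordinate of $\tilde x_i$. The same coordinate of $x_i$ is nonzero by genericity. Divide each vector by that coordinate to obtain $n_i$ and $\tilde n_i$. Let $\mathcal R,\tilde{\mathcal R}\subset\mathbb R$ be the $\mathbb F$-algebras generated by the entries of the $n_i$ and of the $\tilde n_i$, respectively.

After clearing denominators, any polynomial relation among the $n_i$ is an identity in $\vartheta$. It therefore holds for the $\tilde n_i$. So $n_i\mapsto\tilde n_i$ defines a surjective homomorphism $\psi:\mathcal R\to\tilde{\mathcal R}$.

The transcendence degree $\nu$ of $\mathcal R\subset\mathbb F(\vartheta)$ is finite. By Step 1, $\mathcal R$ lies in the fraction field of $\tilde{\mathcal R}$. Hence $\tilde{\mathcal R}$ contains algebraically independent elements $\tilde y_1,\dots,\tilde y_\nu$. Any preimages $y_1,\dots,y_\nu$ under $\psi$ form a transcendence basis of $\mathcal R$.

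A nonzero $f\in\mathcal R$ thus satisfies an equation $\sum_jg_j(y)f^j=0$, with polynomials $g_j$ over $\mathbb F$ and $g_0\ne0$. If $\psi(f)=0$, then $g_0(\tilde y)=0$, which is impossible. So $\psi$ is injective.

Applying $\psi$ to minors shows that *nonzero competitor edge vectors are linearly independent whenever the true vectors with the same indices are*. In particular, no two are parallel.

It follows that each $\tilde R_t$ is zero or injective. Indeed, if two of the points $\tilde R_t\mathbf e_a$ coincided and a third differed, two nonzero edge vectors would be equal. If all the points differ, the columns are independent by (G1). The same applies to $\tilde S_t$.

Step 1 can now be applied in both directions, with only one edge vector on each line in each model. The nonzero edge vectors of the two models therefore correspond bijectively. Corresponding vectors have the same type and agree up to sign.

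**Step 3: Recovering the time order.** If $\tilde R_t\ne0$, then (G3), applied to its triangles, shows that all its edge vectors come from a single $R_{\sigma(t)}$. For $k=2$ this is immediate. By injectivity,
$$\tilde R_t=R_{\sigma(t)}\Pi_t,$$
where $\Pi_t$ is an integer matrix that permutes $\Delta$. By Step 2, $\sigma$ is a bijection from $T=\{t:\tilde R_t\ne0\}$ onto $\mathbb N$. Set $\Pi_t=0$ off $T$.

The block Hankel matrix of $\tilde R_t=H\tilde B^t\tilde U$ has rank at most $d$. Its minors, written in terms of $R_{\sigma(t)}\Pi_t$, are polynomials in the true $\vartheta$. So the sequence $R_{\sigma(t)}\Pi_t$ has block Hankel rank at most $d$ for *every* value of $\vartheta$.

Choose $x,y\in\mathbb R^{k-1}$ so that $\Pi\mapsto x^\top\Pi y$ is injective on the finite set consisting of $0$ and the matrices that permute $\Delta$. For invertible $N$, specialize to $B=N\operatorname{diag}(\lambda_j)N^{-1}$ and $P=NN^\top$. The first $k-1$ rows of $R_t$ become
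$$(WN)\operatorname{diag}(\lambda_j^t)(WN)^\top.$$
The matrix $WN$ ranges over all matrices of full row rank, so we may let it tend to $x(\sqrt{\alpha_1},\dots,\sqrt{\alpha_d})$. The rank bound survives the limit. Multiplying the blocks by $x^\top$ on the left and $y$ on the right gives the hypothesis of Lemma 3, with $\omega_t=x^\top\Pi_ty$.

Thus $\sigma$ is the identity and $\omega$ is geometric. Since $\omega$ takes finitely many nonzero values, its ratio is some $\zeta=\pm1$. The choice of $x,y$ gives $\Pi_t=\zeta^t\Pi_0$, and $\tilde R_0=R_0$ gives $\Pi_0=I$. The same argument applies to type $S$, on also specializing $V=PW^\top$. We obtain
$$\tilde R_t=\zeta^tR_t,\qquad\tilde S_t=(\zeta')^tS_t\Pi,\tag{5}$$
with $\zeta,\zeta'\in\{\pm1\}$ and a fixed $\Pi$ that permutes $\Delta$.

**Step 4: Recovering the frame.** A controllable and observable realization of a matrix sequence is similar to every other realization of the same dimension (Kalman, 1963). By (G4) and (5), some invertible $M$ satisfies
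$$HM=H,\qquad\tilde B=\zeta MBM^{-1},\qquad\tilde U=MU.$$
Likewise $\tilde B$ is similar to $\zeta'B$, and comparing traces gives $\zeta'=\zeta$. Observability then gives $\tilde V=MV\Pi$.

**Step 5: Recovering the sign and the action labels.** The set $\Delta$ is the root system $A_{k-1}$. Its automorphisms are the maps $\mathbf e_a-\mathbf e_b\mapsto\pm(\mathbf e_{\pi(a)}-\mathbf e_{\pi(b)})$, for a permutation $\pi$ and a common sign (Humphreys, 1972, §12.2).

Suppose $k\ge3$. If $\zeta=-1$, then $\tilde R_1D=-R_1D$. A regular $\eta$ that exposes an edge of $R_1D$ does not expose the parallel edge of $-R_1D$, because the simplex has a third vertex. Then $\partial_\ell h(\eta)\ne0=\partial_\ell\tilde h(\eta)$, a contradiction. So $\zeta=1$. The same argument for $S_0D$ shows that $\Pi$ has sign $+$.

Let $o$ be the barycenter of $D$, and put $D_0=D-o$. We have shown that $\zeta D_0=\Pi D_0=D_0$ for $k\ge3$. For $k=2$ this holds automatically. Define
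$$\Gamma=\sum_{t\ge0}(S_t-R_{t+1})=H(I-B)^{-1}(V-BU).$$
The competitor's version is $\tilde\Gamma=H(I-\zeta B)^{-1}(V\Pi-\zeta BU)$.

Rewrite (2) using $D_0$. The two series then agree between the models, so the linear terms agree:
$$H\gamma+\Gamma o=H\tilde\gamma+\tilde\Gamma o.\tag{6}$$
Taking stationary expectations in (1) gives $\mathbb EY=H\gamma+\Gamma p$, where $p=\sum_ap_a\mathbf e_a$. Both models have the same $\mathbb EY$ and $p$. Hence
$$(\Gamma-\tilde\Gamma)(p-o)=0.$$

For $k\ge3$, this reads $H(I-B)^{-1}V(I-\Pi)(p-o)=0$. By (G1), $\Pi$ fixes $p-o$, so $\pi$ preserves the action frequencies. These are distinct, so $\Pi=I$.

For $k=2$, the scalar $p-o$ is nonzero, so $\Gamma=\tilde\Gamma$. By genericity, this is an identity of rational functions of $\vartheta$. Taking $B=\lambda I$ and $P=0$ gives $1/(1-\lambda)=\Pi/(1-\zeta\lambda)$. Hence $\Pi=\zeta=1$.

In both cases $\tilde V-\tilde B\tilde U=M(V-BU)$, and (6) gives $H\tilde\gamma=H\gamma$. All of (3) now holds in this environment.

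**Step 6: Combining environments.** Each environment yields a matrix $M_e$. Every $M_e$ maps $B^t(c_a-c_k)$ to $\tilde B^t(\tilde c_a-\tilde c_k)$. The former vectors span $\mathbb R^d$ by (G4), so the $M_e$ coincide. Together with Proposition 1, this proves part 1.

When $H^e=W^e$, the conditions $H^eM=H^e$ say that $M\in\mathcal G$. Conversely, for $M\in\mathcal G$, the parameter $(MBM^{-1},Mc_1,\dots,Mc_k,M\Sigma M^\top)$ satisfies (3). This proves part 2.

Under policy diversity, the rows of the $W^e$ span $\mathbb R^d$. Then (3) gives $M=I$, $\tilde P=P$ and $\tilde\gamma=\gamma$. Since $\Sigma=P-BPB^\top$ and $c_k=(I-B)\gamma$, we get $\tilde\theta=\theta$. □

### A.4 PROOF FOR THEOREM 2

The lower bound follows Anonymous (2027). If $E(k-1)<d$, choose $0\ne v\in\bigcap_e\ker W^e$. A matrix that commutes with $vu^\top$ for every $u$ is scalar. So for non-scalar $B$, some $M=I+vu^\top\in\mathcal G$ with small $u$ has $MBM^{-1}\ne B$. By Proposition 1, the transformed system has the same histograms.

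If $E(k-1)\ge d$, then for almost all weights each $W^e$ has rank $k-1$ and the stacked matrix has rank $d$. Theorem 1(3) applies. □

### A.5 PROOF FOR THEOREM 3

The functions $\theta\mapsto F^e_\theta(y)$, over all $e$ and $y$, are analytic by Lemma 1. Let $r$ be the largest dimension spanned by their gradients at any point. Choose $r$ of them whose gradients are independent on a nonempty open set $O$.

Suppose $r<\dim\Theta$. Through each point of $O$ passes a nonconstant curve on which the chosen functions are constant. All the other functions are constant on it too, because their gradients lie in the span of the chosen ones. No point of $O$ would be identifiable, contrary to Theorem 1(3).

So $r=\dim\Theta$. The Jacobian determinant of the chosen functions is analytic and not identically zero, hence nonzero almost everywhere. Fix an identifiable $\theta$ at which it is nonzero. The inverse function theorem gives (4) on an open neighbourhood of $\theta$.

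On the rest of $\Theta_0$, which is compact, the function $\tilde\theta\mapsto\max_e\|F^e_{\tilde\theta}-F^e_\theta\|_\infty$ is positive and lower semicontinuous. It is therefore bounded away from zero, and (4) follows after enlarging $L$.

Finally, the definition of $\hat\theta$ and the triangle inequality give
$$\|\hat\theta-\theta\|\le2L\max_e\|\hat F^e-F^e_\theta\|_\infty.$$
The uniform error of a multivariate empirical distribution function is $O_p(n^{-1/2})$ (Kiefer, 1961). □
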